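# Sampling by Regrouping: The Exact Second-Order Pollak Delay for Detecting a Dependent Pair among Many Binary Sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** Among $K$ independent sources, either fair bits or standard Gaussians, one unknown pair acquires a known correlation $\rho\in(0,1)$ at an unknown time. Only $m$ sources can be sampled at each instant, and the mean time to a false alarm must be at least $\gamma$. Let $I$ be the information number of the pair. We study the amount by which the minimax delay exceeds $(\log\gamma)/I$ when $m\to\infty$, $K/m\to\infty$, $\log K=m^{o(1)}$ and $\gamma\ge K^2$. For binary sources and Pollak's criterion, this excess is asymptotic to $\frac{1-\rho}{2}\Psi$, where $\Psi=(K/m)^2(\log m)/I$. It is attained by sampling together the sources whose most recent observations agree, and a spectral argument shows that no adaptive rule does better. If the sampled sets must come from a prespecified family of $\exp(m^{o(1)})$ units, the best possible excess is asymptotic to $\Psi$ in both models. For Gaussian sources, the unrestricted constant lies between $(1-\rho)/2$ and $(\arccos\rho)/\pi$. For Lorden-type criteria, the same lower bounds hold, and the upper bounds hold up to a factor of two when $\log\log\gamma=o(\Psi)$.

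## I. Introduction

A monitoring system that can read only some of its sources has two tasks after a change. It must find the affected sources, and it must collect enough evidence from them to justify an alarm. The first task is especially costly when the change creates dependence and leaves the marginals intact, since the affected sources must then be read simultaneously.

When one source is read at a time, cyclic rules that stay with a source while its statistic is positive were studied in [2] and [3]. The latter proves second-order optimality for a single affected source. First-order optimal rules for more general changes appear in [4] and [5], and Shiryaev-type rules are analyzed in [6]. A survey is given in [7]. Adaptive sensing of correlations without a change point is studied in [8] and [9], and memory and communication constraints in [10].

The closest work is that of Chaudhuri, Fellouris and Tajer [1], who treat dependent sources. Their Round Robin CUSUM cycles through a prespecified family of $m$-subsets, called units. They prove a first-order lower bound, and an upper bound whose second-order term grows linearly with the number of unaffected units. For one correlated pair and $m=2$, that term is of order $K^2$. They suggest that small families may be preferable for their policy [1, Remark 4.3]. They also ask for a finer description of the optimal delay, and for an analysis with a growing number of sources.

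In this paper we ask how far the second-order term can be reduced, and how much of the reduction is available with a small family of units. We consider one unknown dependent pair, Pollak's criterion [11], and the regime stated in the abstract. Let $\delta<1/2$ be the probability that the two affected sources have opposite signs after the change. The optimal excess delay, divided by $\Psi$, behaves as follows.

| | at most $\exp(m^{o(1)})$ units | arbitrary sampling |
|---|---|---|
| binary sources | $1$ | $\delta=(1-\rho)/2$ |
| Gaussian sources | $1$ | between $(1-\rho)/2$ and $\delta=(\arccos\rho)/\pi$ |

Thus a small family loses a factor of at least $1/\delta$, whatever statistic and switching rule it uses. This factor is unbounded as $\rho\to1$.

Two mechanisms account for the gain. First, a policy can collect up to $m/2$ promising pairs in one sampled set, which halves the evidence needed during the search. Second, it can regroup the sources according to the signs they have just produced. The dependent pair then tends to stay together, and is sampled about $1/(2\delta)$ times as often as a typical pair, before it has been identified. Our main lower bound limits this second gain to $1/(1-\rho)$ for every adaptive rule. For binary sources the two factors coincide.

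Grouping by observed signs is a standard way to save computation in searching for a correlated pair [13], [14]. Here the grouping determines which joint observations are ever made. The lower bound is in the spirit of Witsenhausen's tensorization of maximal correlation [15]. Its proof borrows random sparsification from Maurey [16], removal of high-degree vertices from [17], a level-set decomposition as in [18], and a weighting of change points from [19].

Section II formulates the problem, and Section III states the lower bounds. Section IV presents and analyzes the policy. Section V relates the results to the setting of [1], and Section VI lists open questions. The proofs are in the appendices.

We write $[K]=\{1,\dots,K\}$, and $\mathcal K_m$ for the family of $m$-subsets of $[K]$. For a vector, $\|v\|$ is the Euclidean norm and $\|v\|_0$ is the size of the support. For matrices, $\|W\|$ is the operator norm, $\circ$ is the entrywise product, and inequalities are entrywise. The indicator vector of $E$ is $\mathbf 1_E$, and $\mathbf 1=\mathbf 1_{[K]}$. Logarithms are natural.

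## II. Problem Formulation

### A. Change-point model

Source $i\in[K]$ generates $X_t^i$ at time $t$. Before the change, all these variables are independent with law $\mathsf F$. After time $\nu\ge0$, the values $X_t^e$ of one pair $e\in\mathcal K_2$ have joint law $\mathsf G$. All other independence relations are preserved. We write $\mathbb P_\nu^e$ for this law, and $\mathbb P_\infty$ for the law without a change.

Fix $\rho\in(0,1)$, and set
$$\ell=\frac{d\mathsf G}{d(\mathsf F\times\mathsf F)},\qquad I=\int\log\ell\,d\mathsf G,\qquad \delta=\mathsf G(xy<0).$$
We consider two models.

- **Binary.** $\mathsf F$ is uniform on $\{-1,1\}$ and $\ell(x,y)=1+\rho xy$. Here $\delta=(1-\rho)/2$.
- **Gaussian.** $\mathsf F=N(0,1)$, and $\mathsf G$ is standard bivariate normal with correlation $\rho$. Here $\delta=(\arccos\rho)/\pi$.

### B. Policies with sampling control

Let $\mathcal F_0$ be independent of the data, so that randomization is allowed. At time $t$, an $\mathcal F_{t-1}$-measurable set $S_t\in\mathcal K_m$ is sampled, and $\mathcal F_t=\sigma(\mathcal F_{t-1},X_t^{S_t})$. A policy $(S,T)$ consists of such a sampling rule and a stopping time $T\ge1$.

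Let $\Delta(\gamma)$ be the class of policies with $\mathbb E_\infty T\ge\gamma$. A policy *uses at most $U$ units* if every $S_t$ belongs to an $\mathcal F_0$-measurable family $\mathcal U\subseteq\mathcal K_m$ with $|\mathcal U|\le U$. These policies form the subclass $\Delta(\gamma,U)$. The choice among the units may depend on the whole past.

### C. Delay criteria

The criteria of Pollak [11] and Lorden [12], maximized over the pair, are
$$D_{\rm P}=\max_e\sup_\nu\mathbb E_\nu^e[T-\nu\mid T>\nu],\qquad 
D_{\rm L}=\max_e\sup_\nu\operatorname{ess\,sup}\mathbb E_\nu^e[(T-\nu)^+\mid\mathcal F_\nu].$$
The criterion of [1] conditions on $T>\nu$ and on part of $\mathcal F_\nu$. Its maximum over $e$ therefore lies between $D_{\rm P}$ and $D_{\rm L}$.

### D. Asymptotic regime

All limits are taken with $\rho$ fixed and
$$m\to\infty,\qquad K/m\to\infty,\qquad \log K=m^{o(1)},\qquad \gamma\ge K^2. \tag{1}$$
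This includes $K=m^a$ for every $a>1$, and allows $\gamma$ to grow arbitrarily fast. We set
$$\Psi=\Big(\frac Km\Big)^2\,\frac{\log m}{I}.$$
Implicit constants may depend on $\rho$ and on the fixed parameters $\varepsilon$ and $b$ introduced below.

## III. Universal Second-Order Lower Bounds

**Theorem 3.1 (Arbitrary sampling).** In either model, under (1),
$$\inf_{\Delta(\gamma)}D_{\rm P}\ \ge\ \frac{\log\gamma}{I}+\Big(\frac{1-\rho}{2}-o(1)\Big)\Psi .$$

**Theorem 3.2 (Few units).** In either model, under (1), if $\log U\le m^{o(1)}$, then
$$\inf_{\Delta(\gamma,U)}D_{\rm P}\ \ge\ \frac{\log\gamma}{I}+(1-o(1))\Psi .$$

Both theorems rest on a bound for the time needed to sample the affected pair a logarithmic number of times. Let $N_t(e)=|\{s\le t:e\subseteq S_s\}|$. Set $(\kappa,g)=(1,1/(1-\rho))$ for arbitrary policies, and $(\kappa,g)=(2,1)$ for policies with at most $U$ units, where $\log U\le m^{o(1)}$. For fixed $\varepsilon\in(0,1/10)$, put
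$$\theta=m^{\kappa-\varepsilon},\qquad k=\Big\lfloor\frac{(\kappa-2\varepsilon)\log m}{I}\Big\rfloor,\qquad t_*=\Big\lfloor\frac{kK^2}{(1+\varepsilon)gm^2}\Big\rfloor. \tag{2}$$

**Proposition 1.** In either model and either case, under (1), uniformly over the policies and over $t\le t_*$,
$$\binom K2^{-1}\sum_e\mathbb P_0^e\big(N_t(e)<k,\ T>t\big)\ \ge\ 1-\frac t{t_*}-\theta\,\mathbb P_\infty(T\le t_*)-o(1).$$

*Proof of Proposition 1 and of both theorems:* See Appendix B. ∎

The value $g=1/(1-\rho)$ has the following explanation. Arrange the likelihood ratios of the pairs in a matrix. On a set of $m$ sources, the initial all-ones matrix has norm $m$. Each observation adds a matrix whose norm is at most about $\rho$ times that of the submatrix just sampled. The additions made at different times are almost orthogonal, so their norms combine by a maximum. This suggests the inequality $\lambda\le m+\rho\lambda$ for the largest sampled norm $\lambda$. Appendix A proves a truncated version of it, valid until the likelihood ratios reach $m^{1-\varepsilon}$.

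## IV. The Regrouping Policy

### A. Description of the policy

Fix an integer $b\ge0$ and $\varepsilon\in(0,1/10)$. Set
$$n=\lfloor(1-\varepsilon)2^bm\rfloor,\qquad \pi_b=\frac1{1+2\delta(2^b-1)},\qquad A=\log\gamma,\qquad h=\log\log m,$$
$$r_1=\Big\lceil\frac{(1+2\varepsilon)\log m}{\pi_bI}\Big\rceil,\qquad r_2=\Big\lceil\frac{(1+2\varepsilon)\log m}{I}\Big\rceil .$$

Choose $M=(1+o(1))(K/n)^2$ sets of $n$ sources, called *pools*, that cover all pairs. Such pools exist by the Erdős–Hanani theorem [20]: for fixed $q$, the pairs of a $v$-set can be covered by $(1+o(1))v^2/(q(q-1))$ subsets of size $q$, as $v\to\infty$. Apply this to a partition of the sources into groups of size at most $\lfloor n/q\rfloor$, and let $q$ grow slowly.

The policy renames the sources by a uniformly random permutation, which is its only randomization. It then visits the pools cyclically. A visit has three stages. Whenever fewer than $m$ sources are specified, the sampled set is filled with other sources, whose values are ignored.

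1. **Regrouping.** Give the sources of the pool labels in $\{-1,1\}^b$, in a fixed way and as evenly as possible. Perform $r_1$ rounds of $2^b$ instants, with one instant for each label. At that instant, sample the sources carrying the label. At the end of a round, each source appends the sign of its observation to its label and deletes the oldest symbol. Abandon the visit if more than $m$ sources ever share a label.

2. **Selection.** The *score* of a pair is the sum of its values of $\log\ell$ over the rounds in which its sources shared a label. A pair *survives* if its score is at least $(1+\varepsilon)\log m$. Abandon the visit if there are no survivors, or more than $m/2$. Otherwise, sample all survivors together $r_2$ times. The *candidate* is a survivor with the largest sum of $\log\ell$ over these $r_2$ instants.

3. **Confirmation.** Keep sampling the same set. Let $Z_j$ be the sum of the candidate's first $j$ new values of $\log\ell$, with $Z_0=0$. Raise the alarm when $Z_j\ge A$. Move to the next pool when
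$$Z_j\le-h\qquad\text{or}\qquad Z_j\le\max_{i\le j}Z_i-h-2\log A .$$

When $b=0$ there is a single label, and we sample one fixed $m$-set containing the pool throughout the visit. The policy then uses at most $M\le K^2$ units.

### B. Performance analysis

**Theorem 4.1 (False alarm control).** The regrouping policy belongs to $\Delta(\gamma)$.

**Theorem 4.2 (Upper bounds on the delay).** Let
$$c_{b,\varepsilon}=\frac{1+2\varepsilon}{(1-\varepsilon)^2}\Big(\delta(1-2^{-b})+\frac{2^{-b}+4^{-b}}2\Big).$$
In either model, under (1), the regrouping policy satisfies
$$D_{\rm P}\le\frac{\log\gamma}I+(c_{b,\varepsilon}+o(1))\Psi,\qquad 
D_{\rm L}\le\frac{\log\gamma}I+(2c_{b,\varepsilon}+o(1))\Psi+O(\log\log\gamma).$$

*Proof of both theorems:* See Appendix D. ∎

### C. Asymptotic optimality

**Theorem 4.3.** Assume (1).

(i) In the binary model,
$$\inf_{\Delta(\gamma)}D_{\rm P}=\frac{\log\gamma}I+\Big(\frac{1-\rho}2+o(1)\Big)\Psi .$$

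(ii) In either model, if $U\ge K^2$ and $\log U=m^{o(1)}$, then
$$\inf_{\Delta(\gamma,U)}D_{\rm P}=\frac{\log\gamma}I+(1+o(1))\Psi .$$

*Proof:* We have $c_{b,\varepsilon}\to\delta$ as $b\to\infty$ and $\varepsilon\to0$, and $c_{0,\varepsilon}\to1$ as $\varepsilon\to0$. Combine Theorems 4.1 and 4.2 with Theorem 3.1 for (i), and with Theorem 3.2 for (ii). ∎

## V. Gaussian Correlations and Lorden-Type Criteria

The Gaussian model is the one-pair case of [1, Section VI]. The same limits give the following.

**Corollary 5.1.** In the Gaussian model, under (1),
$$\frac{1-\rho}2-o(1)\ \le\ \frac1\Psi\Big(\inf_{\Delta(\gamma)}D_{\rm P}-\frac{\log\gamma}I\Big)\ \le\ \frac{\arccos\rho}\pi+o(1).$$

The ratio of the two constants tends to one as $\rho\to0$. For the correlations $0.7$ and $0.95$ simulated in [1], a small family of units multiplies the asymptotic excess delay by at least $3.9$ and $9.8$, respectively.

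**Corollary 5.2.** Let $D$ be $D_{\rm L}$, or the criterion of [1] maximized over $e$. Assume (1) and $\log\log\gamma=o(\Psi)$. In either model, up to $o(1)$, the infimum of $(D-I^{-1}\log\gamma)/\Psi$ over $\Delta(\gamma)$ lies in $[(1-\rho)/2,\,2\delta]$. Its infimum over $\Delta(\gamma,U)$, with $U$ as in Theorem 4.3(ii), lies in $[1,2]$.

*Proof:* Use $D_{\rm P}\le D\le D_{\rm L}$ with Theorems 3.1, 3.2, 4.1 and 4.2. ∎

**Remark 5.1.** Since $2\delta<1$, small families are strictly suboptimal under these criteria as well. Theorem 3.2 covers Round Robin CUSUM on any such family, and every modification of its order, statistic or memory. The gain has a computational price: the regrouping policy stores a score for every pair of the current pool.

## VI. Concluding Remarks and Future Directions

We have found the optimal second-order Pollak delay for a dependent binary pair in the regime (1), and the corresponding optimum over small families of units in both models. The unrestricted Gaussian constant remains open, as does the factor of two under Lorden-type criteria. It would also be interesting to treat families of $\exp(m^a)$ units with $0<a<1$. Our bounds are asymptotic, and we make no claim about small values of $m$.

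## Appendix A. Lemmas for the Lower Bounds

We use the parameters (2), take $m$ large, and work under $\mathbb P_\infty$. Note that $t_*\le K^2$. Put $\Omega=(\log m)^4$. "Predictable" refers to the filtration generated by $\mathcal F_0$ and the complete data vectors.

We use the following consequence of Hoeffding's lemma [21] and Ville's maximal inequality. Let $D_j$ be adapted to some filtration, with $|D_j|\le c_j$, where $c_j$ is known one step earlier. For $\mu,x>0$, with probability at least $1-e^{-x}$,
$$\sum_{j\le r}\big(D_j-\mathbb E[D_j\mid\text{past}]\big)\le\frac\mu2\sum_{j\le r}c_j^2+\frac x\mu\qquad\text{for all }r. \tag{3}$$

### A. A bounded likelihood ratio

In the binary model, let $Q=2$ and $\hat\ell=\ell$. In the Gaussian model, split the line into $Q=\lceil\Omega\rceil$ equiprobable intervals. Let $\hat\ell$ be the $\mathsf F\times\mathsf F$-average of $\ell$ on each product of two intervals. Let $\hat{\mathsf G}$ have density $\hat\ell$.

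**Lemma A.1.** The law $\hat{\mathsf G}$ has marginals $\mathsf F$, information number at most $I$, and total variation distance $o(1/\log m)$ from $\mathsf G$. Moreover, $0<\hat\ell\le Q$ and
$$\hat\ell(x,y)-1=\sum_{a=1}^{Q-1}\rho_af_a(x)f_a(y),\qquad|\rho_a|\le\rho,\qquad\sum_af_a(x)^2\le Q, \tag{4}$$
where the $f_a$ are centered and orthonormal in $L^2(\mathsf F)$.

*Proof:* The binary case is immediate. In the Gaussian case, averaging preserves the marginals, which gives $\hat\ell\le Q$. By Jensen's inequality it does not increase the information number.

Diagonalizing $\hat\ell-1$ on the centered step functions gives (4). The eigenvalues are at most $\rho$ in absolute value because the maximal correlation of $\mathsf G$ is $\rho$ [22]. Completeness of the basis gives $\sum_af_a^2=Q-1$.

Let $u=\sqrt{\log Q}$. The intervals contained in $[-u,u]$ have length $O(Q^{-1/2})$, and the others have total probability $O(Q^{-1/2})$. The gradient of $\log\ell$ is $O(u)$ on $[-u,u]^2$. Hence the total variation distance is
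$$\int(1-\hat\ell/\ell)^+d\mathsf G=O(uQ^{-1/2})=o(1/\log m).\qquad∎$$

### B. Weight matrices

Let $L_t(e)$ be the product of $\hat\ell(X_s^e)$ over the times $s\le t$ with $e\subseteq S_s$. We identify functions of pairs with symmetric matrices having zero diagonal.

Initially every pair is *open*. At time $s$, set $V_s(e)=L_{s-1}(e)$ for open pairs $e\subseteq S_s$, and $V_s(e)=0$ otherwise. Then classify the open pairs in $S_s$.

- If $\kappa=1$, such a pair is *dropped* when one of its sources has row sum larger than $\Omega m$ in $V_s$. If $\kappa=2$, no pair is dropped.
- The remaining open pairs in $S_s$ are *counted*. Let $W_s$ equal $V_s$ on the counted pairs and zero elsewhere.

A pair is closed permanently once it is dropped, has been counted $k$ times, or has $L_s(e)>\theta$. Thus $V_s$ and $W_s$ are $\mathcal F_{s-1}$-measurable, with entries in $[0,\theta]$.

Let $k_s(e)$ be the number of times $e$ is counted up to and including time $s$. Put $W'_s(e)=(1-k_s(e)/k)W_s(e)$ and $\Xi_s(e)=\hat\ell(X_s^e)-1$. Define
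$$\Phi_t=\mathbf 1\mathbf 1^\top+\sum_{s\le t}W_s\circ\Xi_s,\qquad \Phi'_t=\mathbf 1\mathbf 1^\top+\sum_{s\le t}W'_s\circ\Xi_s .$$
Then $\Phi_t(e)$ is the product of $\hat\ell(X_s^e)$ over the counted times. Induction on $t$ gives
$$k\Phi'_t(e)=\sum_{s\le t}W_s(e)+(k-k_t(e))\Phi_t(e).$$
Consequently,
$$0\le W_{t+1}\le V_{t+1}\le\Phi_t,\qquad\sum_{s\le t+1}W_s\le k\Phi'_t. \tag{5}$$

### C. Sparse quadratic forms

In this subsection $\kappa=1$. Put $\lambda=(1+\varepsilon)m/(1-\rho)$. A sequence of matrices $(W_s)$ satisfies condition $(\mathrm C_t)$ if
$$\|W_s\|\le\lambda\ \ \text{for all }s\le t,\qquad\sum_{s\le t}\mathbf 1_E^\top W_s\mathbf 1_E\le\Omega m|E|\ \ \text{whenever }|E|\le m .$$
A *grid vector* is an element of $\{0,1/m,\dots,1\}^K$ with at most $m$ nonzero entries.

**Lemma A.2.** Let $(W_s)$ be any predictable sequence of symmetric matrices with zero diagonal, entries in $[0,m^{1-\varepsilon}]$, and row sums at most $\Omega m$. With probability $1-O(K^{-3})$, for every $t\le K^2$ at which $(\mathrm C_t)$ holds and every grid vector $v$,
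$$v^\top\Big(\sum_{s\le t}W_s\circ\Xi_s\Big)v\le\Big(\rho\lambda+\frac{\varepsilon m}2\Big)\|v\|^2+m^{1-\varepsilon/20}\|v\|_0 . \tag{6}$$

*Proof:* Set
$$p=m^{-\varepsilon/4},\qquad\eta=m^{-\varepsilon/8},\qquad\tau=m^{1-\varepsilon/8},\qquad\mu=m^{-1+\varepsilon/16},\qquad\Lambda=\rho\lambda .$$
Consider arrays indexed by a time $s$, a source $i$, and $a\in[Q-1]$. Inner products and norms of arrays are taken over $s\le t$. Define
$$y^v(s,i,a)=v_if_a(X_s^i),\qquad(Bu)(s,i,a)=\rho_a\sum_jW_s(i,j)\,u(s,j,a).$$
By (4), the left side of (6) is $\langle y^v,By^v\rangle$. The operator $B$ is symmetric, and $\|B\|\le\Lambda$ under $(\mathrm C_t)$.

Let $E$ be the support of $v$. For $R\subseteq E$, let $w$ be the restriction of $v$ to $R$, and put $v'=v-w$. Define the arrays
$$z=\frac{1-p}p\,By^w,\qquad u=\operatorname{sgn}(z)(|z|-\tau)^+,$$
the second one entrywise. For fixed $w$, the time-$s$ entries of $z$, $u$ and $Bu$ are determined by the past and by $X_s^R$. In Steps 1 and 2 we reveal, at each time, first $X_s^R$ and then the other coordinates one at a time.

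*Step 1: a Bessel-type inequality.* Fix $w\ne0$, and let $d$ be either $u/\Lambda$ or $Bu/\Lambda^2$. Put
$$\zeta_t(i)=\sum_{s\le t}\sum_ad(s,i,a)f_a(X_s^i)\quad(i\notin R),\qquad\psi(\zeta)=\max_{0\le x\le1}\Big(x\zeta-\frac{x^2}2\Big).$$
Both $\psi$ and $\psi'$ are 1-Lipschitz, and $\psi(0)=0$. Hence revealing $X_s^i$ changes $\sum_{j\notin R}\psi(\zeta(j))$ by an amount with conditional mean at most $\|d(s,i,\cdot)\|^2/2$ and absolute value at most $\sqrt Q\,\|d(s,i,\cdot)\|$.

Apply (3) with parameters $\eta/Q$ and $5|R|\log K$. Since $v'_i\zeta\le(v'_i)^2/2+\psi(\zeta)$, we obtain
$$\langle y^{v'},d\rangle\le\frac{\|v'\|^2}2+\frac{1+\eta}2\|d\|^2+\xi,\qquad\xi=\frac{5Q|R|\log K}\eta. \tag{7}$$
This holds simultaneously for all $t$ and all $v'\in[0,1]^K$ that vanish on $R$. In particular, no union bound over $v'$ is needed. There are at most $K^{2r}$ choices of $w$ with $|R|=r$. So (7) holds for all $w$ and both arrays $d$ with probability $1-O(K^{-3})$. It is trivial for $w=0$.

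*Step 2: the small entries.* We have $(z-u)^2\le\tau|z|$ entrywise. Since $\sum_a|f_a|\le Q$, we also have
$$\sum_{s\le t}\sum_{i\in E}\sum_a|z(s,i,a)|\le\frac Qp\sum_{s\le t}\mathbf 1_E^\top W_s\mathbf 1_R. \tag{8}$$
For fixed $(v,R)$, the sum $\langle y^{v'},z-u\rangle$ is a martingale. Its increment at $(s,i)$, for $i\in E\setminus R$, is bounded by $\sqrt Q\,\|(z-u)(s,i,\cdot)\|$. There are at most $K^{3r}$ choices of $(v,R)$ with $|E|=r$. By (3), with probability $1-O(K^{-3})$, for all $v$, $R$ and $t$,
$$\langle y^{v'},z-u\rangle\le\frac{\mu\tau Q^2}{2p}\sum_{s\le t}\mathbf 1_E^\top W_s\mathbf 1_R+\frac{6|E|\log K}\mu. \tag{9}$$

*Step 3: sparsification.* Fix an outcome on which (7) and (9) hold, a time $t\le K^2$ satisfying $(\mathrm C_t)$, and a grid vector $v$. Choose $R$ by keeping each element of $E$ independently with probability $p$.

Every entry of $z-By^{v'}$ has the form $\sum_{j\in E}\alpha_j(\mathbf 1_R(j)/p-1)$, where $\alpha_j=\rho_aW_s(i,j)v_jf_a(X_s^j)$. The bounds on the entries and row sums give $\sum_j\alpha_j^2\le Q\Omega m^{2-\varepsilon}$. Call $R$ *accurate* if all these entries, for $s\le t$, are at most $\tau$ in absolute value. By Hoeffding's inequality, $R$ is inaccurate with probability at most
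$$2K^3Q\exp\Big(-\frac{2\tau^2p^2}{Q\Omega m^{2-\varepsilon}}\Big)\le\exp(-m^{\varepsilon/5}).$$

Suppose that $R$ is accurate. Then $u\cdot By^{v'}\ge|u|(|z|-\tau)=u^2$ entrywise, so
$$\|u\|^2\le\langle By^{v'},u\rangle=\langle y^{v'},Bu\rangle .$$
Apply (7) with $d=Bu/\Lambda^2$, for which $\|d\|\le\|u\|/\Lambda$. Rearranging gives
$$\frac{\|u\|^2}{\Lambda^2}\le\frac{\|v\|^2+2\xi}{1-\eta}.$$
Now (7) with $d=u/\Lambda$ yields
$$\langle y^{v'},u\rangle\le\frac{\Lambda(\|v\|^2+2\xi)}{1-\eta}. \tag{10}$$
For inaccurate $R$, (8) and $(\mathrm C_t)$ give $\langle y^{v'},u\rangle\le Q^{3/2}\Omega m|E|/p$.

*Step 4: averaging over $R$.* Since the $W_s$ have zero diagonal, the mean of $\langle y^{v'},z\rangle$ over $R$ is $(1-p)^2\langle y^v,By^v\rangle$. Combining (9), (10) and $(\mathrm C_t)$, we obtain
$$(1-p)^2\langle y^v,By^v\rangle\le\frac{\Lambda\|v\|^2}{1-\eta}+|E|\Big(\frac{10\Lambda Qp\log K}{\eta(1-\eta)}+\frac{\mu\tau Q^2\Omega m}2+\frac{6\log K}\mu+o(1)\Big).$$
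The expression in parentheses is at most $m^{1-\varepsilon/16+o(1)}$. This proves (6) for large $m$. ∎

### D. The weight of a sampled set

**Lemma A.3.** In both cases $\kappa=1,2$, with probability $1-O(K^{-3})$, for all $s\le t_*$,
$$\mathbf 1^\top W_s\mathbf 1\le(1+\varepsilon)gm^2,\qquad\mathbf 1^\top(V_s-W_s)\mathbf 1=O(m^2/\log^2m).$$

*Proof for $\kappa=1$:* Work on the event where Lemma A.2 holds for both $(W_s)$ and $(W'_s)$. We prove $(\mathrm C_t)$ for $(W_s)$ by induction on $t\le t_*$. The case $t=0$ is trivial.

Assume $(\mathrm C_t)$. It also holds for $(W'_s)$, because $0\le W'_s\le W_s$. Let $v\in[0,1]^K$ have $\|v\|_0\le m$. Rounding $v$ up to a grid vector increases $\|v\|^2$ by at most $2\|v\|_0/m$. It cannot decrease the quadratic form of a matrix with nonnegative entries. Using $(\mathbf 1^\top v)^2\le m\|v\|^2$ and $m+\rho\lambda=\lambda-\varepsilon m$, we get
$$\max\{v^\top\Phi_tv,\ v^\top\Phi'_tv\}\le\Big(\lambda-\frac{\varepsilon m}2\Big)\|v\|^2+2m^{1-\varepsilon/20}\|v\|_0. \tag{11}$$
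Taking $v=\mathbf 1_E$ and using (5) gives
$$\sum_{s\le t+1}\mathbf 1_E^\top W_s\mathbf 1_E\le k\lambda|E|\le\Omega m|E| .$$

It remains to bound the norm of $W=W_{t+1}$. Let $v$ be a nonnegative unit vector supported on $S_{t+1}$ with $v^\top Wv=\|W\|$. Take $\omega$ uniform on $[0,1]$, and partition the support of $v$ according to the value of
$$\Big\lfloor\omega+\frac{80\log v_i}{\varepsilon\log m}\Big\rfloor .$$
Within a class, the entries differ by a factor of at most $m^{\varepsilon/80}$. Apply (5) and (11) to the restriction of $v$ to each class, divided by its largest entry. Summing over the classes gives
$$\sum_{i,j\text{ in the same class}}W(i,j)v_iv_j\le\lambda-\frac{\varepsilon m}2+2m^{1-\varepsilon/40}.$$

If $v_i$ and $v_j$ differ by a factor larger than $\Omega^2$, then $v_iv_j\le(v_i^2+v_j^2)/\Omega^2$. By the row-sum bound, such pairs contribute at most $2m/\Omega$ to $v^\top Wv$. Every other pair lies in one class with probability $1-O(\log\Omega/\log m)$. Averaging over $\omega$ gives
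$$(1-o(1))\big(\|W\|-2m/\Omega\big)\le\lambda-\varepsilon m/2+o(m).$$
Hence $\|W\|\le\lambda$ for large $m$, uniformly in $t$. This completes the induction, and gives $\mathbf 1^\top W_s\mathbf 1\le\lambda m=(1+\varepsilon)gm^2$.

For the second claim, (5) and (11) give $\mathbf 1^\top V_s\mathbf 1\le\lambda m$. So at most $\lambda/\Omega$ sources have row sum above $\Omega m$. Let $v$ equal $1$ on these sources, $\Omega^{-1/2}$ on the rest of $S_s$, and $0$ elsewhere. By (5) and (11),
$$\Omega^{-1/2}\,\mathbf 1^\top(V_s-W_s)\mathbf 1\le v^\top V_sv=O(m^2/\Omega),$$
as required.

*Proof for $\kappa=2$:* Here $V_s=W_s$. Condition on $\mathcal F_0$ and fix a unit $E$. The processes $\mathbf 1_E^\top\Phi_t\mathbf 1_E$ and $\mathbf 1_E^\top\Phi'_t\mathbf 1_E$ start at $m^2$. Let $\sigma$ be the first time either exceeds $(1+\varepsilon)m^2$. By (5),
$$\mathbf 1_E^\top W_s\mathbf 1_E\le2m^2\quad(s\le\sigma),\qquad\sum_{s\le\sigma}\mathbf 1_E^\top W_s\mathbf 1_E\le2km^2 .$$

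For $s\le\sigma$, the restriction of $W_s$ to any $r$ sources of $E$ has a row with sum at most $\min\{\theta r,2m^2/r\}\le m\sqrt{2\theta}$. Remove such rows successively and reverse the order. This orders $E$ predictably, so that each source $i$ has total weight $d_{s,i}\le m\sqrt{2\theta}$ to its predecessors.

Reveal the coordinates in this order. The kernel $\hat\ell-1$ is centered in each argument, so both processes split into martingale differences bounded by $2Qd_{s,i}$. Up to time $\sigma$, the squares of these bounds sum to at most
$$4Q^2\,m\sqrt{2\theta}\,km^2=m^{4-\varepsilon/2+o(1)}.$$
With $\mu=m^{-2+\varepsilon/3}$ and $x=m^{\varepsilon/4}$, the right side of (3) is $o(m^2)$. Hence $\mathbb P_\infty(\sigma<\infty)\le2\exp(-m^{\varepsilon/4})$. Take a union bound over the units, and use (5) with $E=S_s$. ∎

## Appendix B. Proofs of the Lower Bounds

### A. Proof of Proposition 1

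Let $\hat{\mathbb P}^e$ be $\mathbb P_0^e$ with $\mathsf G$ replaced by $\hat{\mathsf G}$. Its density on $\mathcal F_t$ with respect to $\mathbb P_\infty$ is $L_t(e)$.

Under either law, the successive joint samples of $e$ are i.i.d. At all other instants, the observations have the same conditional law under both. Coupling the first $k$ joint samples shows that the two probabilities of $\{N_t(e)<k,\ T>t\}$ differ by $o(1)$, by Lemma A.1. We may therefore work under $\hat{\mathbb P}^e$.

Let $\mathcal B_e$ be the event that $L(e)$ exceeds $\theta$ within the first $k$ samples of $e$. Under $\hat{\mathsf G}$, the variable $\log\hat\ell$ has mean at most $I$ and second moment at most $1+\log^2Q$. Since $\log\theta-kI\ge\varepsilon\log m$, Kolmogorov's inequality gives
$$\hat{\mathbb P}^e(\mathcal B_e)\le\frac{k(1+\log^2Q)}{(\varepsilon\log m)^2}=o(1).$$

Outside $\mathcal B_e$, if $N_t(e)\ge k$, then by time $t$ the pair has been dropped or counted $k$ times. A change of measure gives
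$$\hat{\mathbb P}^e(e\text{ is counted at }s)=\mathbb E_\infty W_s(e),\qquad\hat{\mathbb P}^e(e\text{ is dropped at }s)=\mathbb E_\infty[V_s(e)-W_s(e)].$$
Sum over $e$ and apply Lemma A.3. Its exceptional event contributes $O(\theta m^2K^{-3})=o(m^2/\log^2m)$ at each time.

By Markov's inequality, the average over $e$ of the probability of $k$ counts by time $t$ is at most
$$\frac{t\,(1+o(1))(1+\varepsilon)gm^2}{kK(K-1)}\le\frac t{t_*}+o(1).$$
The average probability of being dropped by time $t_*$ is $O(t_*m^2/(K^2\log^2m))=o(1)$. Finally,
$$\hat{\mathbb P}^e\big(T\le t,\ N_t(e)<k,\ \mathcal B_e^c\big)\le\mathbb E_\infty\big[L_t(e);\ T\le t,\ L_t(e)\le\theta\big]\le\theta\,\mathbb P_\infty(T\le t_*).$$
These estimates prove the proposition. ∎

### B. Proof of Theorems 3.1 and 3.2

Truncating $T$ at a deterministic time does not increase $D_{\rm P}$. So we may assume that $T$ is bounded and that $\Gamma:=\mathbb E_\infty T\ge\gamma/2$. Give the change point $\nu$ the weight $\mathbb P_\infty(T>\nu)/\Gamma$. These weights sum to one.

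Let $a_e$ be the weighted mean, under $\mathbb P_\nu^e(\cdot\mid T>\nu)$, of the number of times $t\in(\nu,T]$ with $e\subseteq S_t$. Define $x_e$ in the same way for $e\not\subseteq S_t$. Then $a_e+x_e\le D_{\rm P}$.

*Time spent on the pair.* Let $Y_0=0$. Set $Y_t=(1+Y_{t-1})\ell(X_t^e)$ if $e\subseteq S_t$, and $Y_t=1+Y_{t-1}$ otherwise. Then $\mathbb E_\infty Y_T=\Gamma$. With $\chi_t$ the indicator of $e\subseteq S_t$, a change of measure gives
$$\Gamma a_e=\mathbb E_\infty\sum_{t\le T}(1+Y_{t-1})\chi_t,\qquad\Gamma x_e=\mathbb E_\infty\sum_{t\le T}(1+Y_{t-1})(1-\chi_t).$$

For $\phi(y)=y\log y$ we have
$$\mathbb E_\infty[\phi(Y_t)\mid\mathcal F_{t-1}]=\phi(1+Y_{t-1})+I(1+Y_{t-1})\chi_t,$$
and $\phi(1+y)-\phi(y)\le1+\log(1+y)$. By Jensen's inequality,
$$\Gamma\log\Gamma\le\mathbb E_\infty\phi(Y_T)\le I\Gamma a_e+\Gamma+\mathbb E_\infty\sum_{t\le T}\log(1+Y_{t-1}). \tag{12}$$

The terms of the last sum with $\chi_t=0$ contribute at most $\Gamma\log(1+x_e)$, again by Jensen's inequality. For the other terms, let $\beta=\int\sqrt\ell\,d(\mathsf F\times\mathsf F)<1$. The conditional drift of $\sqrt{Y_t}$ is at most $1-(1-\beta)\chi_t\sqrt{1+Y_{t-1}}$. Since $\log y\le\sqrt y$, these terms contribute at most $\Gamma/(1-\beta)$.

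Let $\bar x$ be the average of the $x_e$. Averaging (12) over $e$ gives
$$D_{\rm P}\ge\frac{\log\gamma}I+\bar x-\frac{\log(1+\bar x)}I-O(1). \tag{13}$$

*Time spent elsewhere.* Given $T>\nu$, the continuation after $\nu$ is a policy with initial $\sigma$-algebra $\mathcal F_\nu$ and the same units. Proposition 1 applies to it. The weighted mean of its early-stopping term is
$$\frac\theta\Gamma\sum_\nu\mathbb P_\infty(\nu<T\le\nu+t_*)\le\frac{\theta t_*}\Gamma=O(m^{-\varepsilon}\log m),$$
because $\gamma\ge K^2$. Among the instants at which fewer than $k$ samples of $e$ have been collected, fewer than $k$ sample $e$. Therefore
$$\bar x\ge\sum_{t\le t_*}\Big(1-\frac t{t_*}-o(1)\Big)-k=\Big(\frac{\kappa-2\varepsilon}{2(1+\varepsilon)g}-o(1)\Big)\Psi .$$
Insert this into (13) and let $\varepsilon\to0$. The constant $\kappa/(2g)$ equals $(1-\rho)/2$ in the first case and $1$ in the second. ∎

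## Appendix C. Lemmas for the Performance Analysis

Let $\sigma$ be the duration of a confirmation stage, and let $\beta$ be as in Appendix B.

**Lemma C.1.**

(i) Suppose that the candidate has law $\mathsf F\times\mathsf F$. A new stage raises the alarm with probability at most $1/\gamma$, and $\mathbb P(\sigma>j)\le e^{h/2}\beta^j$. From any intermediate state, the expected remaining duration is $O(h+\log A)$.

(ii) Suppose that the candidate has law $\mathsf G$. A new stage raises the alarm with probability $1-o(1)$. From any initial or intermediate state, the expected remaining duration is at most $I^{-1}(A+h)\,\mathbb P(\text{alarm})+O(1)$.

*Proof:* (i) Apply Ville's inequality to $e^{Z_j}$, and Markov's inequality to $e^{Z_j/2}$. From any state, the stage ends no later than a decrease of $h+2\log A$. The same exponential bound, with this quantity in place of $h$, gives the last claim.

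(ii) Let $z\in(-h,A)$ be the current value, and let $\sigma$ now denote the remaining duration. Lorden's inequality [23] bounds the mean overshoot of the walk over any level by $I^{-1}\int(\log\ell)^2d\mathsf G$. Wald's identity then gives $\mathbb E\sigma\le(A+h)/I+O(1)=O(A)$.

The process $e^{-Z_j}$ is a martingale under $\mathsf G$. So, after any given time, the walk ever falls by $x$ with probability at most $e^{-x}$. Let $\mathcal D$ be the event that the stage ends with a fall of $h+2\log A$ from the current value or a later one. Summing over the starting time of the fall,
$$\mathbb P(\mathcal D)\le\mathbb E\sigma\cdot e^{-h}A^{-2}=O(1/A).$$
A new stage therefore fails with probability at most $e^{-h}+O(1/A)$.

The total increment over the remaining stage is at most $A+h$ plus the overshoot if there is an alarm. It is at most $A+h$ on $\mathcal D$, and it is negative otherwise. Wald's identity completes the proof. ∎

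**Lemma C.2.** A visit that starts after the change, to a pool containing $e$, selects $e$ and raises the alarm with probability $1-o(1)$, uniformly over the past.

*Proof:* First run the regrouping stage without the size limit. The sources outside $e$ append independent fair signs. In each round, the number of them with a given label is a sum of independent indicators, with mean at most $\lceil n/2^b\rceil\le(1-\varepsilon)m+1$. By Hoeffding's inequality and a union bound, the limit is exceeded with probability $o(1)$.

For $b\ge1$, consider the length of the longest common suffix of the two labels of $e$. If it is less than $b$, the two signs come from different instants and are independent. The length then increases by one or returns to zero, each with probability $1/2$. If the length is $b$, the sources are sampled together, and it returns to zero with probability $\delta$.

This is a finite irreducible Markov chain. Its stationary law gives mass $\pi_b$ to the state $b$, and mass $2^{b-j}\delta\pi_b$ to each $j<b$. Thus the pair shares a label in $(\pi_b+o(1))r_1$ rounds, in probability. This also holds for $b=0$.

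The instants at which the pair is sampled under a common label are predictable, so its values there are i.i.d. with law $\mathsf G$. Its score is therefore $(1+2\varepsilon+o(1))\log m$ in probability. The same is true of its sum in the selection stage.

Every other pair has law $\mathsf F\times\mathsf F$, even if it shares a source with $e$. The exponential of its score has mean one, so it survives with probability at most $m^{-1-\varepsilon}$. The expected number of such survivors is at most $n^2m^{-1-\varepsilon}=o(m)$. The expected number that also collect $(1+\varepsilon)\log m$ in the selection stage is at most $n^2m^{-2-2\varepsilon}=o(1)$.

Hence $e$ is selected with probability $1-o(1)$, and Lemma C.1(ii) applies. ∎

## Appendix D. Proofs of the False Alarm and Delay Bounds

### A. Proof of Theorem 4.1

Under $\mathbb P_\infty$, each confirmation stage raises the alarm with conditional probability at most $1/\gamma$. Each takes at least one instant. Thus $\mathbb P_\infty(T>j)\ge(1-1/\gamma)^j$, and $\mathbb E_\infty T\ge\gamma$. ∎

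### B. Proof of Theorem 4.2

Fix $\nu$ and $e$, and condition on $\mathcal F_\nu$ with $T>\nu$. Call a confirmation stage *correct* if its candidate is $e$. The *current* visit is the one containing time $\nu+1$.

By Lemma C.1(ii), the expected number of correct stages after $\nu$ is $O(1)$. At most one of them raises the alarm. Their total expected post-change duration is therefore at most $(A+h)/I+O(1)$.

Apart from a correct stage, the expected duration of a new visit is at most
$$r:=2^br_1+r_2+O(e^{h/2}).$$
The definitions of $M$, $r_1$ and $r_2$ give
$$Mr=(2c_{b,\varepsilon}+o(1))\Psi,\qquad r=o(\Psi).$$

Number the visits after the current one, and let $J(e)\in[M]$ be the first whose pool contains $e$. By Lemma C.2, the expected number of further visits is at most $J(e)+o(M)$. Let $H$ be the expected remaining duration of an incorrect stage containing time $\nu+1$, or zero if there is none. Then
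$$\mathbb E_\nu^e[T-\nu\mid\mathcal F_\nu]\le\frac AI+J(e)\,r+H+o(\Psi). \tag{14}$$
Since $J(e)\le M$ and $H=O(h+\log A)$, this proves the bound on $D_{\rm L}$.

For $D_{\rm P}$, the random renaming makes the delay for each $e$ equal to the average delay over all pairs for the policy without renaming. The law of the past does not depend on the pair. For each $j$, at most $\binom n2$ pairs have $J(e)=j$. So, for every past,
$$\binom K2^{-1}\sum_eJ(e)\le\frac{\binom n2}{\binom K2}\cdot\frac{M(M+1)}2=\Big(\frac12+o(1)\Big)M. \tag{15}$$

It remains to average $H$. An incorrect stage evolves as it would under $\mathbb P_\infty$. Let $\mathcal E_j$ be the event that a confirmation stage begins at time $\nu+1-j$. Given $\mathcal E_j$, an alarm by time $\nu$ must come from one of the next $j$ stages. Hence
$$\mathbb P_\infty(T>\nu)\ge\mathbb P_\infty(\mathcal E_j)(1-1/\gamma)^j .$$
With $\sigma$ distributed as in Lemma C.1(i), it follows that
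$$\mathbb E_\infty[H\mid T>\nu]\le\sum_{j\ge0}\frac{\mathbb P_\infty(\mathcal E_j)}{\mathbb P_\infty(T>\nu)}\,\mathbb E[\sigma;\sigma>j]\le\sum_{j\ge0}(1-1/\gamma)^{-j}\,\mathbb E[\sigma;\sigma>j]=O(e^{h/2}).$$
This is $o(\Psi)$, uniformly in $\nu$. Together with (14) and (15), it proves the bound on $D_{\rm P}$. ∎
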